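# Polynomial-time identification of rigid context-free grammars without left recursion from positive data

Claude

*Autonomous unpublished manuscript*

## Abstract

A context-free grammar is *rigid* if each rule contains exactly one terminal and each terminal belongs to exactly one rule. Very simple grammars are the case in which the terminal always comes first. We show that any sample whose Parikh vectors span those of a rigid language determines which of its substrings have the same type in the free group on the nonterminals. This relation can be computed in randomized polynomial time.

We use it to identify rigid grammars without left recursion from positive data. The learner is randomized, and its conjectures are polynomial-time recognizers rather than rigid grammars. Its update time is polynomial in the data, uniformly over all alphabets. Its number of prediction errors is polynomial in the alphabet size and the length of the longest example. With high probability, it never overgeneralizes once the sample spans.

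The same holds without right recursion. It also holds for possibly ambiguous grammars in which deleting a fixed number of rules removes all left and right recursion. These classes are moreover PAC learnable with one-sided error when examples come from the target grammar with arbitrary rule probabilities and a known bound on the expected length.

The restrictions are sharp for our identification criterion. If recursion on one side is unrestricted, a single rule creating recursion on the other side forces exponentially many errors.

*Keywords:* Rigid grammars; Very simple grammars; Identification in the limit from positive data; Free groups

## 1. Introduction

A learner that sees only the sentences of a context-free language is not told where their phrases begin and end. Yokomori [18] showed that counting can supply much of this information for *very simple grammars*. In such a grammar every rule has the form $A\to a\beta$, with $\beta$ a string of nonterminals, and every terminal has exactly one rule. Each sentence then gives a linear *length equation* in the unknown lengths of the rules. His algorithm searches through the solutions, which puts the alphabet size in the exponent of its running time, and he asked whether this can be avoided. Yoshinaka later gave an efficient inconsistent learner for this class [20] and studied an extension that is still simple deterministic [19].

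These works rely on the terminal coming first, so that a sentence lists the steps of its leftmost derivation. We remove this requirement. In a *rigid* grammar, the rule for $a$ has the form $A\to\alpha a\beta$, with any number of nonterminals on either side. This allows prefix, postfix, infix and mixed notation, where the sorts, arities and argument positions of all symbols are unknown. Such a grammar may be ambiguous.

Rigid grammars in this sense generate the same languages as rigid categorial grammars with atomic arguments. Rigid categorial grammars are identifiable from strings [8], and a fast algorithm is known for two-letter alphabets [13]. In general, however, their consistent identification is NP-hard [6].

Our starting point is that length equations determine more than lengths. The rule $A\to\alpha a\beta$ gives $a$ the *type* $\alpha^{-1}A\beta^{-1}$ in the free group on the nonterminals, and all sentences have the same type. The length equations are a linear approximation to these noncommutative equations. Once they have full rank, their solutions can be lifted to matrices over a ring of truncated power series. A counting argument shows that every lifted solution factors through the hidden types. We can therefore test equality of types without finding a grammar or parsing a sentence.

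Call a sample *spanning* if its Parikh vectors span those of the target language. Let $\mathscr R(l,r)$ consist of the rigid grammars in which deleting at most $l$ rules removes all left recursion, and deleting at most $r$ rules removes all right recursion. Either bound may be infinite, and no restriction is placed on other recursion. We prove the following.

1. For every rigid grammar, equality of types among the substrings of a spanning sample is computable in randomized polynomial time (Theorem 5).
2. For $\mathscr R(0,0)$, any $|\Sigma|-|V|+1$ sentences with linearly independent Parikh vectors yield an equivalent context-free grammar in randomized polynomial time (Theorem 7). Here $\Sigma$ and $V$ are the sets of terminals and nonterminals.
3. The class $\mathscr R(l,r)$ is *safely polynomial-time identifiable* if and only if $l=0$, or $r=0$, or both bounds are finite (Theorems 10 and 12). This criterion requires polynomial update time, polynomially many prediction errors, and no overgeneralization after the sample spans.
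4. In the same cases, the class is PAC learnable with one-sided error from sentences generated by the target with arbitrary rule probabilities, given a bound on the expected length (Theorem 14).

Very simple grammars form a proper subclass of $\mathscr R(0,\infty)$.

Our criterion differs from that of [18]. The learner is randomized, its error bound may depend on the lengths of examples, and its conjectures need not be grammars of the target class. The last relaxation is needed already for deterministic learners of very simple grammars (Note 1). In return we require safety, so that a learner cannot avoid errors by conjecturing all strings.

## 2. Definitions

### 2.1. Basic definitions and notations

The empty string is $\lambda$. For $w=a_1\cdots a_n$, let $w[i,j]=a_i\cdots a_j$, with $w[i,i-1]=\lambda$. These strings are the *factors* of $w$. A factor of a set of strings is a factor of one of its members.

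The number of occurrences of $a$ in $w$ is $\#_a(w)$. The *Parikh vector* of $w$ is $\Psi(w)=(\#_a(w))_{a\in\Sigma}$. For a set $R$ of strings, $\mathrm{span}(R)$ is the rational linear span of their Parikh vectors. A finite set $R\subseteq L$ is *spanning* for $L$ if $\mathrm{span}(R)=\mathrm{span}(L)$. It is a *basis* of $L$ if, in addition, its Parikh vectors are linearly independent.

A context-free grammar (CFG) is *reduced* if every symbol and every rule is used in the derivation of some sentence. It is *left recursive* if $A\Rightarrow^+A\zeta$ for some $A$ and $\zeta$. It is *right recursive* if $A\Rightarrow^+\zeta A$ for some $A$ and $\zeta$.

The free group on $V$ is $F(V)$, and we regard $V^*$ as a submonoid of it. Each element of $F(V)$ is represented by exactly one word over $V\cup V^{-1}$ that has no factor $AA^{-1}$ or $A^{-1}A$.

We use the Schwartz–Zippel lemma [12]: a nonzero polynomial of total degree at most $D$ over $\mathbb F_p$ vanishes at a uniformly random point with probability at most $D/p$.

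### 2.2. Safe polynomial-time identification from positive data

A *positive presentation* of $L$ is an infinite sequence whose set of members is $L$ [7]. After each example, the learner outputs a conjecture. Membership in a conjecture must be decidable in time polynomial in the sizes of the conjecture and the string. An *implicit error of prediction* occurs when the current conjecture rejects the next example [11].

A class of grammars is *safely polynomial-time identifiable* if a randomized learner, given $0<\delta<1$, satisfies the following for every target $G$ in the class and every positive presentation of $L(G)$.

(a) Each update takes time polynomial in $\log(1/\delta)$ and the total length of the data read.

(b) At every moment, the number of implicit errors is bounded by a polynomial in $|\Sigma|$ and the length $m$ of the longest example read.

(c) With probability at least $1-\delta$, the conjectures converge to a recognizer of $L(G)$, and every conjecture based on a spanning sample accepts only members of $L(G)$.

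The polynomials may not depend on the alphabet. Error bounds that depend on example lengths were also used in [17].

A learner is *consistent* if every conjecture accepts the data read so far. It is *conservative* if it changes its conjecture only after an error.

## 3. Rigid grammars and languages

A CFG $G=(V,\Sigma,P,S)$ is *rigid* if

$$P=\{A_a\to\alpha_a\,a\,\beta_a\mid a\in\Sigma\},\qquad \alpha_a,\beta_a\in V^*.$$

Its *left index* is the least number of rules whose deletion leaves no left recursion. Its *right index* is defined symmetrically. For $l,r\in\{0,1,2,\dots,\infty\}$, the class $\mathscr R(l,r)$ consists of the reduced rigid grammars with left index at most $l$ and right index at most $r$.

Shared punctuation can be accommodated. Suppose that every rule of a CFG contains a terminal occurring only once in the whole grammar. Keep one such terminal in each rule, and replace every other terminal $b$ by a new nonterminal whose only rule produces $b$. The result is rigid and has the same indices.

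**Example 1.** The grammar

$$E\to E+E\mid E*E\mid (ER\mid x,\qquad R\to\ )$$

is ambiguous and belongs to $\mathscr R(2,2)$. The grammar

$$S\to Bf\mid Cg,\qquad B\to ABb\mid d,\qquad C\to ACc\mid e,\qquad A\to a$$

belongs to $\mathscr R(0,0)$ and generates $\{a^ndb^nf,\ a^nec^ng\mid n\ge0\}$. This language is not very simple, because a very simple grammar generating $df$ would allow $f$ after every occurrence of $d$.

**[Convention]** Target grammars are reduced. Lemma 2 is also applied to an auxiliary grammar, and its proof does not use reducedness.

### 3.1. Basic properties

The *type homomorphism* $h:(V\cup\Sigma)^*\to F(V)$ of a rigid grammar is defined by

$$h(A)=A\quad(A\in V),\qquad h(a)=\alpha_a^{-1}A_a\beta_a^{-1}\quad(a\in\Sigma).$$

**Lemma 1.** *Let $G$ be rigid and let $L=L(G)$.*

(i) *If $\xi\Rightarrow^*\zeta$, then $h(\xi)=h(\zeta)$.*

(ii) *The set $h(\Sigma)$ generates $F(V)$.*

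(iii) *The dimension of $\mathrm{span}(L)$ is $|\Sigma|-|V|+1$.*

(iv) *Every terminal occurs in every spanning sample.*

**Proof.** (i) The two sides of each rule have the same type.

(ii) Each nonterminal $A$ derives a terminal string, and this string has type $A$.

(iii) Let $\omega:\Sigma\to\mathbb Q$, extended additively, be constant on $L$. Each nonterminal $A$ occurs in a derivation of a sentence. Hence $\omega$ has a constant value $\phi(A)$ on the terminal strings derived from $A$. Extending $\phi$ additively, we obtain

$$\omega(a)=\phi(A_a)-\phi(\alpha_a)-\phi(\beta_a).$$

Conversely, for any $\phi\in\mathbb Q^V$ this formula defines an $\omega$ with value $\phi(A)$ on every terminal string derived from $A$. Thus $\phi\mapsto\omega$ is a linear bijection onto the functions constant on $L$. Those vanishing on $L$ correspond to $\phi(S)=0$, so they form a space of dimension $|V|-1$. This space is the annihilator of $\mathrm{span}(L)$.

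(iv) If $a$ were absent from the sample, $\#_a$ would vanish on its span and hence on $L$. □

### 3.2. Types and derivations

We next ask when the converse of Lemma 1(i) holds.

**Lemma 2.** *Let $G$ be rigid and neither left nor right recursive. If $\xi\in(V\cup\Sigma)^*$ and $h(\xi)=\gamma\in V^*$, then $\gamma\Rightarrow^*\xi$.*

**Proof.** Call a nonempty string $u$ a *block* if $A\Rightarrow^*\alpha u\beta$ for some $A\in V$ and $\alpha,\beta\in V^*$. Every single symbol is a block. Write $\xi=u_1\cdots u_n$ with as few blocks as possible, and choose derivations $A_i\Rightarrow^*\alpha_iu_i\beta_i$. Then $h(\xi)$ is represented by the word

$$W=\alpha_1^{-1}A_1\beta_1^{-1}\cdots\alpha_n^{-1}A_n\beta_n^{-1}.$$

We claim that no two adjacent letters of $W$ cancel. A cancellation within $\alpha_i^{-1}A_i\beta_i^{-1}$ would mean that $\alpha_i$ begins with $A_i$ or that $\beta_i$ ends with $A_i$. This is left or right recursion.

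A cancellation between blocks $i$ and $i+1$ can arise in two ways.

- We have $\beta_i=\lambda$ and $\alpha_{i+1}=\alpha'A_i$. Then $A_{i+1}\Rightarrow^*\alpha'\alpha_i\,u_iu_{i+1}\,\beta_{i+1}$.
- We have $\alpha_{i+1}=\lambda$ and $\beta_i=A_{i+1}\beta'$. Then $A_i\Rightarrow^*\alpha_i\,u_iu_{i+1}\,\beta_{i+1}\beta'$.

In both cases $u_iu_{i+1}$ is a block, contrary to the choice of $n$.

Hence $W$ and $\gamma$ are the same word. All $\alpha_i$ and $\beta_i$ are therefore empty, and $\gamma=A_1\cdots A_n\Rightarrow^*\xi$. □

If only left recursion is excluded, types still locate the right end of a phrase.

**Lemma 3.** *Let $G$ be rigid and not left recursive. If $\gamma\in V^*$ and $\gamma\Rightarrow^*uv$ with $u\in\Sigma^*$ and $v\in\Sigma^+$, then $h(u)\ne\gamma$.*

**Proof.** It suffices to show that $h(v)\ne1$. Write $B<A$ if $A\Rightarrow^+B\zeta$ for some $\zeta$. This is a strict partial order on $V$. Call a word over $V\cup V^{-1}$ *good* if it ends in a letter of $V$, and every factor $B^{-1}A$ with $A,B\in V$ satisfies $B<A$. A concatenation of good words is good.

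A good word has no factor $A^{-1}A$. Deleting a factor $CC^{-1}$ leaves it good. Indeed, the last letter survives, and if the deletion creates a factor $B^{-1}A$, then $B<C<A$. Therefore no good word represents $1$.

The type of every nonempty suffix of a right-hand side $\alpha_aa\beta_a$ is represented by a good word. A suffix of $\beta_a$ is itself good. Any other suffix is $\alpha''a\beta_a$ with $\alpha_a=\alpha'\alpha''$. Its type is $(\alpha')^{-1}A_a$, which is good because the first letter of $\alpha'$, if there is one, is less than $A_a$.

Now follow the derivation upward from the first letter of $v$. This shows that $v$ is derived from a nonempty concatenation of suffixes of right-hand sides, followed by a suffix of $\gamma$. So $h(v)$ is represented by a good word. □

For general rigid grammars, it is enough to know the extent of the arguments responsible for left and right recursion. For $X,Y\subseteq\Sigma$, put

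$$\mu_a=\begin{cases}\alpha_a&\text{if }a\in X,\\ \lambda&\text{otherwise,}\end{cases}
\qquad
\nu_a=\begin{cases}\beta_a&\text{if }a\in Y,\\ \lambda&\text{otherwise.}\end{cases}$$

The pair $(X,Y)$ is a *cut* if deleting the rules for $X$ removes left recursion and deleting the rules for $Y$ removes right recursion.

Let $i\ne j$ be positions in a string. Intervals $I\ni i$ and $J\ni j$ assigned to them are *compatible* if

$$I\cap J=\emptyset,\quad\text{or}\quad J\subseteq I-\{i\},\quad\text{or}\quad I\subseteq J-\{j\}.$$

An *$(X,Y)$-bracketing* of $w=a_1\cdots a_n$ is a family of pairwise compatible intervals $I_i=[s_i,t_i]\ni i$, one for each position, such that

$$h(w[s_i,i-1])=\mu_{a_i},\qquad h(w[i+1,t_i])=\nu_{a_i}.$$

**Lemma 4.** *Let $(X,Y)$ be a cut of a rigid grammar $G$. Then $w\in L(G)$ if and only if $h(w)=S$ and $w$ has an $(X,Y)$-bracketing.*

**Proof.** Given a derivation tree of $w$, let $I_i$ be the set of positions derived from $\mu_{a_i}a_i\nu_{a_i}$ at the node that produces position $i$. Consider the nodes for $i$ and $j$. If neither lies below the other, their intervals are disjoint. If the node for $j$ lies below that for $i$, then $I_j$ is contained in the yield of one nonterminal child of the latter. This yield is either contained in $I_i-\{i\}$ or disjoint from $I_i$. So the intervals form a bracketing.

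For the converse, write $\alpha_a=\alpha'_a\mu_a$ and $\beta_a=\nu_a\beta'_a$. Let $G'$ be the rigid grammar with rules $A_a\to\alpha'_aa\beta'_a$. In $G'$, the rules for $X$ begin with a terminal, and the other rules begin as in $G$. Thus $G'$ is not left recursive. Symmetrically, it is not right recursive. Its type homomorphism satisfies $h'(a)=\mu_ah(a)\nu_a$.

Fix a bracketing. Call an interval $J$ *closed* if $I_i\subseteq J$ for all $i\in J$. We prove the following by induction on $|J|$: if $J$ is closed and the factor $w[J]$ has type $\gamma\in V^*$, then $\gamma\Rightarrow_G^*w[J]$.

The empty case is trivial. Otherwise, the maximal intervals among the $I_i$ with $i\in J$ partition $J$. Let $b_1,\dots,b_e$ be the terminals at the positions to which these intervals belong, from left to right. Then $h'(b_1\cdots b_e)=\gamma$. By Lemma 2, $\gamma$ derives $b_1\cdots b_e$ in $G'$. The corresponding rules of $G$ give

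$$\gamma\Rightarrow_G^*\ \mu_{b_1}b_1\nu_{b_1}\cdots\mu_{b_e}b_e\nu_{b_e}.$$

If $j\in I_i-\{i\}$, compatibility forces $I_j\subseteq I_i-\{i\}$. Hence $[s_i,i-1]$ and $[i+1,t_i]$ are closed. For $i\in J$ they are shorter than $J$, so by induction their contents derive from $\mu_{a_i}$ and $\nu_{a_i}$. This completes the induction. Finally, take $J=[1,n]$. □

### 3.3. Finding the types from positive data

The learner knows neither $V$ nor $h$. Nevertheless, it can compare types.

**Theorem 5.** *There is a randomized procedure $\mathbf{Types}(R,\delta)$ with the following properties. Given a nonempty set $R$ of nonempty strings of total length $N$, it outputs an equivalence relation on the nonempty factors of $R$, in time polynomial in $N$ and $\log(1/\delta)$. If $R$ is spanning for the language of a rigid grammar, then with probability at least $1-\delta$ the relation holds between $u$ and $v$ exactly when $h(u)=h(v)$.*

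**Proof.** Let $\Sigma$ be the set of terminals in $R$. Choose $w_1,\dots,w_d\in R$ whose Parikh vectors form a basis of $\mathrm{span}(R)$.

*Step 1: Choosing a ring.* Let $E$ be the matrix with rows $\Psi(w_i)-\Psi(w_1)$ for $2\le i\le d$. It has rank $d-1$. Put $D=2N^2$, and choose a prime $p>2DN^4$ modulo which $E$ still has rank $d-1$.

A nonzero maximal minor of $E$ has polynomially many bits, and hence polynomially many prime divisors. By Chebyshev's bounds on the number of primes, a suitable $p$ of polynomial magnitude exists and can be found by trial.

Let $K_j$ be the group of $2\times2$ matrices over $\mathbb F_p[t]/(t^{j+1})$ that are congruent to the identity $I$ modulo $t$. It has $p^{4j}$ elements. A *solution of level $j$* is a map $\rho:\Sigma\to K_j$, extended multiplicatively, such that

$$\rho(w_1)=\rho(w_2)=\cdots=\rho(w_d).$$

There is exactly one solution of level $0$.

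*Step 2: Lifting.* Take a solution of level $j-1$. Regard it as a map $\tilde\rho$ into $K_j$ whose coefficients of $t^j$ are zero. Its extensions to $K_j$ have the form

$$\rho(a)=\tilde\rho(a)+t^jZ_a,$$

where each $Z_a$ is a $2\times2$ matrix over $\mathbb F_p$. Since $\tilde\rho(a)\equiv I\pmod t$ and $t^{j+1}=0$, every string $w$ satisfies

$$\rho(w)=\tilde\rho(w)+t^j\sum_a\#_a(w)Z_a.$$

Write $\tilde\rho(w_1)-\tilde\rho(w_i)=t^jC_i$. Then $\rho$ is a solution exactly when

$$\sum_a\bigl(\#_a(w_i)-\#_a(w_1)\bigr)Z_a=C_i\qquad(2\le i\le d).\tag{E}$$

These are four linear systems, one for each matrix entry, all with coefficient matrix $E$. As $E$ has full row rank, every solution of level $j-1$ has exactly $p^{4(|\Sigma|-d+1)}$ extensions to a solution of level $j$.

The procedure chooses a uniformly random solution of (E) for $j=1,\dots,D$. In polynomial time it obtains a uniformly random solution $\rho$ of level $D$. It repeats this independently $\lceil\log_2(1/\delta)\rceil$ times. Two factors are declared equivalent if their images under $\rho$ agree in every trial.

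*Step 3: Every solution factors through $h$.* Suppose now that $R$ is spanning for $L(G)$. By Lemma 1, $\Sigma$ is the alphabet of $G$ and $|\Sigma|-d+1=|V|$. The number of solutions of level $D$ is therefore

$$p^{4D|V|}=|K_D|^{|V|}.$$

Every map $\pi:V\to K_D$ extends to a homomorphism on $F(V)$. Since $h(w_i)=S$ for all $i$, the map $\pi\circ h$ is a solution. Distinct maps $\pi$ give distinct solutions, by Lemma 1(ii). There are $|K_D|^{|V|}$ such maps, so they give all the solutions.

Thus $\rho=\pi\circ h$ for a uniformly random $\pi$. In particular, factors of equal type are always declared equivalent.

*Step 4: Distinct types are separated.* Every rule is used in deriving some member of $R$, and every symbol derives a nonempty string. So each right-hand side has length at most $N$. If $u$ and $v$ are factors of different types, then $g=h(u)h(v)^{-1}$ is nontrivial and has length at most $D$. Write

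$$g=A_1^{e_1}\cdots A_s^{e_s},\qquad A_i\ne A_{i+1},\quad 0<|e_i|\le D,\quad 1\le s\le D.$$

Regard the entries of the coefficients of $t,\dots,t^D$ in the matrices $\pi(A)$ as variables, and expand inverses as geometric series. Each variable comes with a positive power of $t$. Hence the entries of the coefficient of $t^s$ in $\pi(g)$ are polynomials of degree at most $s$.

These polynomials are not all zero. Since $|V|\le N<p$, we can choose distinct elements $c_A\in\mathbb F_p$. Put

$$T_A=(1,c_A)^{\mathrm T}(-c_A,1),\qquad \pi(A)=I+tT_A.$$

Then $T_A^2=0$, so $\pi(A^e)=I+etT_A$ for every integer $e$. The coefficient of $t^s$ in $\pi(g)$ is

$$e_1\cdots e_s\prod_{i=1}^{s-1}(c_{A_{i+1}}-c_{A_i})\cdot(1,c_{A_1})^{\mathrm T}(-c_{A_s},1)\ne0.$$

By the Schwartz–Zippel lemma, $\rho(u)=\rho(v)$ with probability at most $D/p$. There are at most $N^4$ pairs of factors, so one trial separates all distinct types with probability at least $1/2$. If any trial does so, the output is correct. □

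## 4. Identifying rigid grammars from positive data

### 4.1. Characterizing the target by tests

Let $B$ be a nonempty set of strings with linearly independent Parikh vectors and total length $N$. Fix $w_1\in B$. Let $[u]$ be the class of a nonempty factor $u$ under $\mathbf{Types}(B,\delta)$.

A *frame for $a$* is a triple $(u,a,v)$ such that $uav$ is a factor of $B$. It is *trivial* if $u=v=\lambda$. There are at most $N^3$ frames. A *frame system* $\Theta$ selects one frame for each terminal in $B$.

The CFG $H_\Theta$ has the classes as nonterminals and $[w_1]$ as its start symbol. Its rules are:

- $[uv]\to[u][v]$, for each factor $uv$ of $B$ with $u,v\ne\lambda$;
- $[uav]\to[u]\,a\,[v]$, for each $(u,a,v)\in\Theta$, where $[\lambda]$ is omitted.

We write $H_0$ for the grammar in which every frame is trivial.

For the rest of this subsection, suppose that $B$ is a basis of $L=L(G)$ and that $\mathbf{Types}$ has answered correctly. The class of factors of type $g$ is then also written $[g]$.

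For each terminal $a$, fix one use of its rule in a derivation of a member of $B$. Given $X,Y\subseteq\Sigma$, let $u_a$ and $v_a$ be the yields of $\mu_a$ and $\nu_a$ in that use. The frames $(u_a,a,v_a)$ form a system $\Theta(X,Y)$. At most $|X|+|Y|$ of them are nontrivial.

**Lemma 6.**

(i) *In every $H_\Theta$, if $[u]\Rightarrow^*x\in\Sigma^*$, then $h(x)=h(u)$.*

(ii) *Let $\gamma$ be a nonterminal of $G$, or a nonempty $\alpha_a$ or $\beta_a$. If $\gamma\Rightarrow_G^*x\in\Sigma^*$, then $[\gamma]\Rightarrow^*x$ in every $H_{\Theta(X,Y)}$, including $H_0$.*

(iii) *If $(X,Y)$ is a cut, then $L(H_{\Theta(X,Y)})=L$.*

**Proof.** (i) Every rule preserves types.

(ii) Consider the fixed use of the rule for $a$. Its whole yield has type $A_a$, and the yield of each nonterminal child $Z$ has type $Z$. By rules of the first kind, split off the children outside $u_aav_a$. Apply the rule for the frame, and then split $u_a$ and $v_a$ into the yields of the remaining children. This derives from $[A_a]$ the string $\alpha_aa\beta_a$ with each nonterminal $Z$ replaced by $[Z]$.

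Thus every rule of $G$ is simulated. Rules of the first kind likewise split $[\alpha_a]$ and $[\beta_a]$ into the classes of their symbols.

(iii) The start symbol is $[S]$, so (ii) gives $L\subseteq L(H_{\Theta(X,Y)})$. Conversely, take a derivation tree of $w$ in $H_{\Theta(X,Y)}$. Let $I_i$ be the interval covered by the node whose rule produces position $i$. These intervals are pairwise compatible. By (i), they form an $(X,Y)$-bracketing and $h(w)=S$. Lemma 4 gives $w\in L$. □

**Theorem 7.** *Let $l$ and $r$ be fixed and finite. From any basis of $L(G)$ of total length $N$, where $G\in\mathscr R(l,r)$, one can compute a list of at most $(N^3+1)^{l+r}$ CFGs in randomized time polynomial in $N$ and $\log(1/\delta)$. With probability at least $1-\delta$, one of them generates $L(G)$. For $l=r=0$, the list consists of the single grammar $H_0$.*

**Proof.** List $H_\Theta$ for all systems with at most $l+r$ nontrivial frames, and apply Theorem 5 and Lemma 6(iii). □

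When one index is unbounded, this list can be too long. If the other index is zero, it is enough to examine two frames at a time.

Let $f=(u,a,v)$ be a frame, and let position $i$ of a string $w$ carry $a$. The *$f$-interval* $[s,t]$ of $i$ is defined as follows.

- If $u=\lambda$, then $s=i$. Otherwise $s$ is the largest position below $i$ such that $[u]\Rightarrow^*w[s,i-1]$ in $H_0$.
- If $v=\lambda$, then $t=i$. Otherwise $t$ is the smallest position above $i$ such that $[v]\Rightarrow^*w[i+1,t]$ in $H_0$.

The interval need not exist. For frames $f$ for $a$ and $f'$ for $a'$, possibly equal, the *pair test* $T_{f,f'}$ accepts $w$ if:

1. $w\in L(H_0)$;
2. every occurrence of $a$ has an $f$-interval, and every occurrence of $a'$ has an $f'$-interval;
3. for distinct positions $i$ and $j$ carrying $a$ and $a'$, the $f$-interval of $i$ and the $f'$-interval of $j$ are compatible.

There are at most $N^6$ pair tests. Each can be evaluated in polynomial time by context-free parsing.

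**Lemma 8.** *If $G$ is not left recursive, or not right recursive, then $L$ is the intersection of the languages of some pair tests.*

**Proof.** By symmetry, assume that $G$ is not left recursive. Then $(\emptyset,\Sigma)$ is a cut. Take the tests $T_{f,f'}$ with $f,f'\in\Theta(\emptyset,\Sigma)$.

Suppose that $w$ passes them all. By Lemma 6(i), it has type $S$ and its intervals form an $(\emptyset,\Sigma)$-bracketing. Hence $w\in L$ by Lemma 4.

Conversely, fix a derivation tree of $w\in L$. By Lemma 6(ii), $w\in L(H_0)$. Consider an occurrence of $a$ with $\beta_a\ne\lambda$, and let $x$ be the yield of $\beta_a$ there. In $H_0$, the nonterminal $[v_a]=[\beta_a]$ derives $x$. By Lemmas 3 and 6(i), it derives no proper prefix of $x$. So the intervals used by the tests exist, and they are those constructed from the tree in the proof of Lemma 4. They are therefore compatible. □

### 4.2. Identification algorithm

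Fix $l$ and $r$ such that both are finite, or one is $0$ and the other is $\infty$. Define a family $\mathrm{Tests}(B)$ and a constant $k$ as follows.

- If both bounds are finite, $\mathrm{Tests}(B)$ consists of the membership tests for the grammars $H_\Theta$ with at most $l+r$ nontrivial frames, and $k=l+r$.
- Otherwise, it consists of all pair tests, and $k=2$.

In both cases there are at most $(N^3+1)^k$ tests. The family can be constructed whether or not $B$ is spanning.

A conjecture is a pair $(B,\mathcal T)$ with $\mathcal T\subseteq\mathrm{Tests}(B)$. It accepts a nonempty string $w$ if $\Psi(w)\in\mathrm{span}(B)$ and $w$ passes every test in $\mathcal T$. The algorithm *RA* is shown in Fig. 1.

```
Input:  δ and a positive presentation
Output: a sequence of conjectures (B, T)

  R := ∅;  B := ∅;  T := ∅
  repeat
      read an example w and add it to R
      if (B, T) rejects w then
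          if Ψ(w) is not in span(B) then
              add w to B
              run Types(B, δ)
              T := Tests(B)
          delete from T every test that rejects a member of R
      output (B, T)
```

Fig. 1. The algorithm *RA*.

**Lemma 9.** *RA is consistent and conservative. For every target in $\mathscr R(l,r)$ it satisfies condition (c) of Section 2.2.*

**Proof.** Consistency and conservativeness follow from the description of the algorithm.

The sample eventually spans. At the first moment when it does, $B$ becomes a basis of the target $L$, and $B$ never changes again. With probability at least $1-\delta$, this last call of $\mathbf{Types}$ answers correctly.

In that event, Lemma 6(iii) or Lemma 8 provides a subfamily of $\mathrm{Tests}(B)$ whose intersection is $L$. Its members accept every example and are never deleted. Hence all conjectures from this moment on are subsets of $L$.

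The finite set $\mathcal T$ can now only shrink, so the conjectures converge. The final conjecture is consistent with the whole presentation and therefore accepts exactly $L$. □

### 4.3. Time complexity analysis

(1) *Time for an update.* An update requires linear algebra, at most one call of $\mathbf{Types}$, and the evaluation of at most $(N^3+1)^k$ tests on the data. For fixed $k$, this takes time polynomial in the length of the data and $\log(1/\delta)$.

(2) *Number of implicit errors.* Each error enlarges $B$ or deletes a test. The set $B$ grows at most $|\Sigma|$ times, and its total length is at most $|\Sigma|m$. While $B$ is unchanged, each test can be deleted only once.

Together with Lemma 9, this proves the following.

**Theorem 10.** *The classes $\mathscr R(0,\infty)$ and $\mathscr R(\infty,0)$, and each class $\mathscr R(l,r)$ with $l$ and $r$ finite, are safely polynomial-time identifiable by a consistent and conservative learner. The number of implicit errors is at most*

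$$|\Sigma|\Bigl(1+\bigl((|\Sigma|m)^3+1\bigr)^k\Bigr),$$

*where $k=2$ for the first two classes and $k=l+r$ for the others. For $\mathscr R(0,0)$ it is at most $2|\Sigma|$.*

### 4.4. Lower bounds

When the two kinds of recursion meet, a single sentence can express a disjunction over the unknown rules.

**Lemma 11.** *For all $q\ge3$ and $n\ge1$, there is a family of grammars in $\mathscr R(n,1)$, each of size $O(q+n)$, with the following property. Any learner satisfying condition (c) on the family makes, in expectation, at least*

$$(1-\delta)\bigl((q-1)^n-1\bigr)$$

*implicit errors on some sequence of examples of length $O(qn)$ from one of its members.*

**Proof.** Let $\mathcal B$ be the set of sequences $b\in\{1,\dots,q\}^n$ with $b_i\ne b_{i+1}$ for all $i<n$. Then $|\mathcal B|\ge(q-1)^n$. For $b\in\mathcal B$, let $G_b$ have the rules

$$\begin{aligned}
&S\to e,\qquad S\to cT,\\
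&T\to x_jC_j,\qquad C_j\to y_jS &&(1\le j\le q),\\
&C_{b_i}\to C_{b_i}d_i &&(1\le i\le n).
\end{aligned}$$

Deleting the rule for $c$ removes right recursion, and deleting the rules for the $d_i$ removes left recursion.

Put $o_j=cx_jy_j$. The sentences of $G_b$ are the strings

$$o_{j_s}\cdots o_{j_1}\,e\,z_1\cdots z_s,\qquad s\ge0,\quad z_t\in\{d_i\mid b_i=j_t\}^*.$$

Consecutive entries of $b$ differ. Hence $o_{j_s}\cdots o_{j_1}ed_1\cdots d_n$ is a sentence exactly when $b$ is a subsequence of $j_1\cdots j_s$.

All the grammars generate the set

$$R_0=\{e\}\cup\{o_je\mid1\le j\le q\}\cup\{o_1\cdots o_qed_i\mid1\le i\le n\}.$$

Its Parikh vectors are independent, and there are $1+q+n=|\Sigma|-|V|+1$ of them. So $R_0$ is spanning for every $L(G_b)$.

For $b\in\mathcal B$, let $U_i$ list all members of $\{1,\dots,q\}$ except $b_i$, and put

$$J_b=U_1U_1\,b_1\,U_2U_2\,b_2\cdots b_{n-1}\,U_nU_n.$$

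Greedy matching shows that $b$ is not a subsequence of $J_b$. Every other $b'\in\mathcal B$ is. To see this, let $i$ be the first index with $b'_i\ne b_i$. Match $b'_1,\dots,b'_{i-1}$ to the displayed entries, and match $b'_i$ in the first copy of $U_i$. Each of the following $n-i$ blocks $U_ib_i,\dots,U_{n-1}b_{n-1}$ contains all $q$ symbols, so the remaining entries can be matched too.

Let $w_b=o_{j_s}\cdots o_{j_1}ed_1\cdots d_n$, where $j_1\cdots j_s=J_b$. It has length $O(qn)$, and

$$w_b\in L(G_{b'})\iff b'\ne b.$$

Choose a target $G_{b^*}$. Present $R_0$, followed by each $w_b$ with $b\ne b^*$ once. The data preceding $w_b$ form a spanning sample for $L(G_b)$ as well. By (c), the conjecture at that point is a subset of $L(G_b)$ with probability at least $1-\delta$, and then it rejects $w_b$. Summing over $b\ne b^*$ gives the bound. □

**Theorem 12.** *The class $\mathscr R(l,r)$ is safely polynomial-time identifiable if and only if $l=0$, or $r=0$, or both $l$ and $r$ are finite.*

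**Proof.** Sufficiency follows from Theorem 10. Every remaining class contains $\mathscr R(\infty,1)$ or $\mathscr R(1,\infty)$. Apply Lemma 11, or its mirror image, with $q=3$ and $\delta=1/2$. It gives at least $(2^n-1)/2$ expected errors, with grammars and examples of size $O(n)$. □

The lower bound holds regardless of running time. Fixing $n$ and letting $q$ grow shows that, when $l,r\ge1$, the degree of the error bound must grow linearly with $\max(l,r)$.

**Note 1.** A deterministic learner whose conjectures are very simple grammars cannot have an error bound polynomial in the size of the target. We include the short argument to explain our choice of conjectures and claim no priority for it; see [20] for negative results on this class.

For $b\in\{0,1\}^n$, let $G'_b$ have the rules $S\to e$, $S\to a_{i,b_i}S$ and $S\to a_{i,1-b_i}SS$ for $1\le i\le n$. Put

$$w'_b=a_{1,b_1}\cdots a_{n,b_n}\ e\ a_{1,1-b_1}\cdots a_{n,1-b_n}\ e^n.$$

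In $G'_{b'}$, the number of nonterminals pending after the first $e$ is the Hamming distance between $b$ and $b'$. It follows that $w'_b\in L(G'_{b'})$ exactly when $b'\ne b$.

All these grammars generate $e$, $a_{i,0}a_{i,1}ee$ and $a_{i,1}a_{i,0}ee$. Any very simple grammar generating these common strings has the same rule lengths as some $G'_b$, and so rejects $w'_b$. An adversary can therefore cause an error at each of the first $2^n-1$ steps, by presenting a common string or some $w'_b$. At least one grammar of the family generates everything presented.

### 4.5. Random examples

Give the rule for each terminal $a$ a probability $p_a$, so that the probabilities for each nonterminal sum to $1$. Assume that the derivation terminates almost surely. We show that random sentences soon form a spanning sample, even when every individual sentence is exponentially unlikely.

**Lemma 13.** *Suppose that a random sentence $w$ of a rigid grammar $G$ has expected length at most $\ell$, and contains each terminal with probability at least $\tau>0$. Then for every proper subspace $U$ of $\mathrm{span}(L(G))$,*

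$$\Pr[\Psi(w)\notin U]\ge\frac{\tau^2}{2\ell}.$$

**Proof.** Choose an additive weight $\omega$ that vanishes on $U$ but not on all of $L(G)$. Put $\eta=\Pr[\omega(w)\ne0]$, and suppose that $\eta<\tau^2/(2\ell)$.

For each nonterminal $A$, let $\phi(A)$ be a most probable weight of a string generated from $A$, and let $1-\eta_A$ be its probability. The derivation tree contains $A$ with probability at least $\tau$. Condition on the part of the tree outside the first $A$-subtree in preorder. That subtree is still an independent derivation from $A$, and only one value of its weight makes $\omega(w)=0$. Hence $\eta\ge\tau\eta_A$, which gives

$$\eta_A<\tau/(2\ell).$$

Consider the rule for $a$. Its expected number of uses is at least $\tau$. This expectation is also $p_a$ times the expected number of nodes labelled $A_a$, which is at most $\ell$. So $p_a\ge\tau/\ell$. A sentence containing $a$ is at least as long as the right-hand side of the rule, so that side has at most $\ell/\tau$ symbols.

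By the union bound, with probability at least $p_a/2$ a derivation from $A_a$ starts with this rule and every nonterminal child $Z$ produces weight $\phi(Z)$. Since $p_a/2>\eta_{A_a}$, the resulting total weight must be $\phi(A_a)$. That is,

$$\phi(A_a)=\phi(\alpha_a)+\omega(a)+\phi(\beta_a).$$

This holds for every rule, so $\omega$ is constant on $L(G)$. The constant is $0$ because $\eta<1$. This contradicts the choice of $\omega$. □

By a Chernoff bound, $O\bigl((|\Sigma|+\log(1/\delta))\ell/\tau^2\bigr)$ sentences therefore span with probability at least $1-\delta$. For $\mathscr R(0,0)$, Theorem 7 then gives an exactly equivalent CFG. For approximate learning, no lower bound on frequencies is needed.

**Theorem 14.** *Fix $l$ and $r$ such that one is zero or both are finite. Let examples be generated independently by some $G\in\mathscr R(l,r)$, with arbitrary rule probabilities and expected length at most $\ell$. There is an algorithm that, given $\Sigma$, $\ell$ and $0<\varepsilon,\delta<1$, does the following with probability at least $1-\delta$. It halts in time polynomial in $|\Sigma|,\ell,1/\varepsilon,1/\delta$, and outputs a polynomial-time recognizer of a language $C$ such that*

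$$C\subseteq L(G),\qquad\Pr[w\notin C]\le\varepsilon.$$

**Proof.** Each of the constantly many failure events below is allowed an equal share $\delta'$ of $\delta$.

*Step 1: Removing rare terminals.* Put $\tau=\varepsilon/(6|\Sigma|)$. For $a\in\Delta\subseteq\Sigma$, let $P(\Delta,a)$ be the probability that a sentence lies in $\Delta^*$ and contains $a$. By Hoeffding's inequality and a union bound, $O\bigl((|\Sigma|+\log(1/\delta'))/\tau^2\bigr)$ examples estimate all these probabilities within $\tau$.

Start with $\Delta=\Sigma$. While some $a\in\Delta$ has an estimated $P(\Delta,a)$ below $2\tau$, remove it. Each removal loses probability at most $3\tau$. At the end,

$$\Pr[w\in\Delta^*]\ge1-\varepsilon/2,\qquad P(\Delta,a)\ge\tau\quad(a\in\Delta).$$

The rules for $\Delta$ form a reduced rigid grammar $G_\Delta\in\mathscr R(l,r)$ that generates $L(G)\cap\Delta^*$.

From now on, discard examples outside $\Delta^*$. Let $z_A$ be the probability that $A$ generates a string over $\Delta$. The retained examples are distributed as the sentences of $G_\Delta$ with rule probabilities

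$$\frac{p_a}{z_{A_a}}\prod_{Z\text{ in }\alpha_a\beta_a}z_Z,$$

where the product counts multiplicities. This is because the factors $z_Z$ telescope over a derivation tree. The expected length is now at most $2\ell$, and each terminal of $\Delta$ occurs with probability at least $\tau$.

*Step 2: Obtaining the tests.* By Lemma 13, polynomially many fresh examples contain a basis $B$ of $L(G_\Delta)$. By Markov's inequality, their total length is polynomial. Run $\mathbf{Types}(B,\delta')$ and construct $\mathrm{Tests}(B)$. The number $Q$ of tests is polynomial.

*Step 3: Deleting tests.* Draw $\lceil(2Q/\varepsilon)\ln(Q/\delta')\rceil$ further retained examples, and delete every test that rejects one of them. With probability at least $1-\delta'$, every surviving test rejects conditional probability at most $\varepsilon/(2Q)$.

Output the conjecture formed by $B$ and the surviving tests. As in Lemma 9, its language is a subset of $L(G_\Delta)$. It misses probability at most $\varepsilon/2$ within $\Delta^*$ and at most $\varepsilon/2$ outside it. A further application of Markov's inequality bounds the total length of all examples drawn, and hence the running time. □

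## 5. An example run

**Example 2.** Run *RA* with pair tests on the target

$$S\to x\mid cS\mid ASb\mid dA,\qquad A\to a.$$

This grammar is not left recursive, and a basis has $5-2+1=4$ members. Suppose that the first examples are $x$, $cx$, $acxb$ and $da$. Each enlarges the span, so together they form a basis.

(1) At level 1, the equations (E) are

$$Z_c=0,\qquad Z_a+Z_c+Z_b=0,\qquad Z_d+Z_a-Z_x=0.$$

They give both $d$ and $xb$ the image $I+t(Z_x-Z_a)$. Counting alone cannot distinguish these factors. Merging them would make $H_0$ generate $xba$, which is not a sentence.

(2) Every solution satisfies

$$\rho(d)=\rho(x)\rho(a)^{-1},\qquad\rho(xb)=\rho(a)^{-1}\rho(x).$$

At level 2 these differ by $t^2(Z_aZ_x-Z_xZ_a)$, where $Z_a$ and $Z_x$ are the level 1 values. With high probability, $\mathbf{Types}$ returns the classes

$$\{x,cx,acxb,da\},\quad\{a,ac\},\quad\{xb,cxb\},\quad\{acx\},\quad\{b\},\quad\{c\},\quad\{d\}.$$

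(3) The grammar $H_0$ still overgeneralizes. Its rule $[a]\to[a][c]$ lets it generate $dac$. For the frame $f=(\lambda,c,x)$, however, the test $T_{f,f}$ accepts every sentence of the target. It rejects $dac$, because the final $c$ has no $f$-interval.

(4) Tests that are wrong for the target are removed by the examples. Those involving $(a,c,\lambda)$ reject $cx$. The test pairing $(\lambda,c,x)$ with $(x,b,\lambda)$ rejects $acxb$, because the intervals $[2,3]$ and $[3,4]$ are incompatible. By Lemma 9, the conjectures from the fourth example onward accept only sentences of the target, and they converge to its language.

## 6. Discussion

### 6.1. Related works

The length equations, and the use of their rank to measure a learner's progress, are due to Yokomori [18]. The closest later results are Yoshinaka's [19,20]. In view of [20], the contribution here is not efficient learning of very simple grammars as such. It is the treatment of terminals in arbitrary positions, together with guarantees that start from any spanning sample.

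Kanazawa [8], Costa Florêncio [6] and Seginer [13] study rigid categorial grammars with arguments of arbitrary order. Vishnikin and Okhotin [16] show that such grammars can encode every context-free language up to a homomorphism. Our learning theorems cover atomic arguments only.

Interpreting types in a free group goes back to Lambek [9], and its commutative version is van Benthem's count invariant [2]. The fact that relations with independent abelianizations can be solved step by step along a central series is classical; see Magnus [10] and Stallings [14]. Theorem 5 turns this principle into a polynomial-time procedure on samples, by Hensel lifting and polynomial identity testing.

The grammar $H_0$ follows the construction of Clark and Eyraud [5]. They merge factors that occur in a common context, whereas we merge factors of equal type. The elimination of tests is Valiant's method for conjunctions [15]. Linear spans of feature vectors were used as conjectures by Clark et al. [4]. Lemma 11 encodes a hidden subsequence, a learning problem studied by Angluin et al. [1].

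Clark's PAC result for unambiguous NTS languages [3] concerns a different class and depends on distinguishability parameters of the distribution. Theorem 14 needs only a bound on the expected length.

### 6.2. Conclusions

For a rigid grammar, length equations of full rank determine equality of types, and this equality can be computed in randomized polynomial time. Without left and right recursion, the types determine the language. With recursion on one side, tests on pairs of terminals supply the remaining information. With recursion on both sides, the cost of safe identification is polynomial exactly when both indices are bounded.

Several questions remain open.

- Lemma 11 uses adversarial examples. It does not rule out learning all rigid grammars from sentences generated as in Theorem 14.
- The grammars in Lemma 11 are ambiguous. We do not know whether unambiguous rigid grammars with unbounded indices are safely polynomial-time identifiable.
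- For $\mathscr R(0,\infty)$ our learner outputs a recognizer. We do not know whether it can output a single CFG within the same bounds.
- We do not know whether Theorem 5 can be derandomized.
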